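# Optimal Rates for Distributed Distillation Across Private Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed distillation lets devices with different models train together by communicating about a public, unlabeled reference dataset. We determine how much accuracy such collaboration can provide. There are $N$ devices, each with a private architecture and $m$ labeled examples from a common distribution over $K$ classes. The reference inputs come from the same distribution, and performance is averaged over devices. For bounded losses and arbitrary architectures with $d$ trainable bits, the minimax excess risk is, up to absolute constants,

$$\min\left\{1,\ \sqrt{\frac dm},\ \sqrt{\frac d{Nm}}+\Big(\frac{ad}{Nm}\Big)^{1/4}\right\},$$

where $a\le\log K$ bounds the average Kullback–Leibler approximation error of the architectures. The lower bound covers every interactive protocol whose communication does not grow with the input length. The upper bound is information-theoretic and uses exponential communication and computation. For models with bounded gradients we give an efficient decentralized algorithm whose communication is independent of model size. With the regularity constants fixed, it has excess risk $O((\log K/(Nm))^{1/4})$ for convex risks and squared population gradient $O((\log K/(Nm))^{1/2})$ for smooth non-convex risks. Both rates are optimal among such protocols when $N\ge m\log K$. All results hold even with one example per device and no similarity between architectures.

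## 1 Introduction

A phone or a sensor usually holds too few labeled examples to train its model, while a network of such devices holds many. If all devices use one architecture, they can pool their examples implicitly by averaging gradients. If the architectures differ, or are proprietary, their gradients lie in unrelated spaces.

Bistritz, Mann and Bambos [1] proposed Distributed Distillation for this situation. Devices exchange soft-decisions (class probability vectors) on an unlabeled reference dataset, and each model is pulled toward the network average. The stated goal in [1] is to minimize the total generalization error of the devices. Their theorem shows that the gradients of a regularized training loss vanish. It leaves open whether a device generalizes better because its peers have data.

There is a real obstacle. A device's private example is informative for a peer only through the way the peer's model responds to it. The owner of the example cannot evaluate that model, and the owner of the model cannot see the example. A device with one example cannot even train a useful teacher.

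We show that collaboration nevertheless drives the average excess risk to zero as the network grows, and we find the optimal rate. Throughout, private examples are i.i.d. across devices and reference inputs have the same distribution as private inputs, which models the random splits used in the simulations of [1].

### 1.1 Residual Distillation Algorithm

If two models capture different components of the label, the average of their outputs retains half of each component. We therefore do not use this average as the teacher. We look for one soft labeling of the reference data under which each model has the same gradient as under the true labels.

In Residual Distillation, a device compares its gradient on a private example with its gradient on the soft-labeled reference data. It converts the difference into a correction of the shared logits. The labels carry at most $\log K$ nats per input, so only a limited number of large, unrelated corrections can be needed. Consequently, a correction supplied by one device helps other devices, or else most devices need no correction. The messages have the same shape as in [1], namely $K$ numbers per reference point.

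The same principle gives global guarantees for arbitrary finite-precision architectures, at exponential cost. A matching lower bound shows that, for constant $a$ and a large network, the best attainable excess risk is the *square root* of the pooled-data excess risk. This penalty disappears when the architectures can represent the true label distribution.

### 1.2 Previous Work

Distillation and co-distillation are developed in [2, 3]. Afonin and Karimireddy [4] ask for a model-agnostic protocol that trains each agent's model on the combined data. For two kernel learners, they show that natural schemes lose information, and they obtain a positive result using an infinite ensemble. Park, Hong and Hwang [5] prove nearly minimax rates when all parties use one well-specified kernel. Fang et al. [6] allow different architectures and, under kernel and alignment assumptions, prove function-space convergence to a neighborhood that depends on the approximation error. These three works allow non-identical local data, which we do not. Dubey and Huo [7] study how quantizing averaged logits affects one global student.

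The closest statistical problem is that of Cheng, Cheng and Duchi [8], whose agents observe different features of a Gaussian linear model. Their guarantees are asymptotic in the local sample size. Here the local sample size may be one, and the models may be unrelated, non-convex and misspecified.

Our tools have several precedents. The residual update is a stochastic, decentralized form of private multiplicative weights [9, 10]. It is closest to the vector-query version of Ghazi et al. [11], which also has a $\log K$ potential but uses a curator who can evaluate every query on every example. The existence of a simple labeling that fools a family of tests is the regularity principle of [12], which also underlies multiaccuracy and omniprediction [13, 14]. Covers of such labelings are studied in [15]. We select a labeling by the method of Yatracos [16]. Our lower bound uses the density-restoring partition of Göös, Pitassi and Watson [17]. Our contribution is the optimal rate when each example can be tested only against its owner's model.

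## 2 Problem Formulation

There are $N\ge2$ devices and $K\ge2$ classes, and $\log$ is the natural logarithm. The input space $\mathcal X$ is finite, but no upper bound depends on its size. An unknown distribution $P$ on $\mathcal X\times[K]$ has input marginal $\nu$ and conditional label distribution $p(x)\in\Delta^K$. Each device holds $m$ independent examples from $P$, and we write $M=Nm$. All devices hold a reference dataset $\mathcal D_r$ of $Q$ further independent inputs from $\nu$.

Device $n$ has an architecture $s_n:\Theta_n\times\mathcal X\to\Delta^K$, known only to itself. For a loss $\mathcal L$, let

$$\ell_n(\theta,x,k)=\mathcal L(s_n(\theta,x),k),\qquad F_n(\theta)=\mathbb E_{(x,y)\sim P}\,\ell_n(\theta,x,y).$$

Device $n$ outputs $\hat\theta^n\in\Theta_n$. We measure

$$\mathcal E=\frac1N\sum_{n=1}^N\mathbb E\Big[F_n(\hat\theta^n)-\inf_\theta F_n(\theta)\Big],\qquad \mathcal G=\frac1N\sum_{n=1}^N\mathbb E\|\nabla F_n(\hat\theta^n)\|^2. \tag{1}$$

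Up to the factor $1/N$, these are the suboptimality and the squared gradient of the total generalization error in [1].

**Definition 1.** In a *$B$-bit protocol*, the devices write at most $B$ bits in total on a public board. The next writer is determined by the board and common randomness. A device's bits and output may depend on its examples, its architecture, $\mathcal D_r$, the board, and private and common randomness.

This includes synchronous protocols on any communication graph. Our algorithms need only a strongly connected directed graph.

**Definition 2.** We consider three kinds of instances.

- *Finite, with parameters $d\in\mathbb N$ and $a\in[0,\log K]$.* The loss takes values in $[0,1]$, $|\Theta_n|\le2^d$ for all $n$, and
$$\frac1N\sum_{n=1}^N\min\Big\{\log K,\ \min_\theta\mathbb E_{x\sim\nu}\mathrm{KL}\big(p(x)\,\|\,s_n(\theta,x)\big)\Big\}\le a .$$
- *Smooth, with parameters $G,L,\Gamma>0$.* Each $\Theta_n$ is a Euclidean space, $\|\nabla\ell_n(\theta,x,k)\|\le G$ everywhere, $\nabla F_n$ is $L$-Lipschitz, and the initial weights satisfy $F_n(\theta_1^n)-\inf F_n\le\Gamma$.
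- *Convex, with parameters $G,R>0$.* Each $\Theta_n$ is a compact convex set of diameter at most $R$, on which $\|\nabla\ell_n(\theta,x,k)\|\le G$ and $F_n$ is convex.

Protocols know these parameters. The choice $a=\log K$ is always valid. Hence the finite case includes all networks, trees and other classifiers with at most $d$ trainable bits.

## 3 Residual Distillation Algorithm

Assume $M\ge\log K$. Choose $\tau\ge\max\{m,\sqrt{M\log K}\}$ and an integer $b\ge M/\tau$, and set

$$\pi=\frac m\tau,\qquad \eta=\frac1{2G^2}\sqrt{\frac{\log K}M},\qquad T=\Big\lceil\frac{2m+4\log M}{\pi}\Big\rceil,\qquad Q=bT. \tag{2}$$

---

**Algorithm 1** Residual Distillation

**Initialization:** Split $\mathcal D_r$ into batches $\mathcal S_1,\dots,\mathcal S_T$ of size $b$. Device $n$ has weights $\theta_1^n$ and logit corrections $h_1^n(x)=0\in\mathbb R^K$. Let $\gamma>0$.

**For $t=1,\dots,T$, device $n$ performs:**

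1. **Communication:** For $x\in\mathcal S_t$, round the entries of $h_t^n(x)$ to the nearest multiples of $\eta G^2/(2N)$, obtaining $\hat h_t^n(x)$. Sum these over the network and set $z_t(x)=\mathrm{softmax}\big(\sum_{n'}\hat h_t^{n'}(x)\big)$.

2. **Training:** Compute
$$g_t^n=\frac1b\sum_{x\in\mathcal S_t}\sum_{k=1}^Kz_{t,k}(x)\nabla\ell_n(\theta_t^n,x,k),\qquad \theta_{t+1}^n=\mathrm{Proj}_{\Theta_n}(\theta_t^n-\gamma g_t^n).$$

3. **Residual update:** If an unused private example remains, then independently with probability $\pi$ use the next one, $(\tilde x,\tilde y)$. For all remaining reference points $x$ and all $k$, set
$$h_{t+1,k}^n(x)=h_{t,k}^n(x)+\eta\big\langle\nabla\ell_n(\theta_t^n,\tilde x,\tilde y)-g_t^n,\ \nabla\ell_n(\theta_t^n,x,k)\big\rangle. \tag{3}$$
Otherwise set $h_{t+1}^n=h_t^n$.

**Output:** Draw $j$ uniformly from $[m]$. Return $\theta_t^n$ for the iteration $t$ at which the $j$-th private example was used, or $\theta_1^n$ if it was never used.

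---

The sum in Step 1 is collected along a spanning in-tree and returned along an out-tree. The entries of $h_t^n$ have magnitude at most $2m\eta G^2$, so every partial sum is an integer of magnitude at most $4MN$ in rounding units. Over the whole run, each link carries at most $2QK$ such integers. Each device computes $O(mQK)$ gradients. The smallest allowed $\tau$ and $b$ give $Q=O(M+N\log M)$.

**Theorem 3.** *Assume $M\ge\log K$ and run Algorithm 1 with the parameters in (2).*

1. *On a smooth instance, with $\gamma=\min\{1/L,\sqrt{2\Gamma b/(LG^2\tau)}\}$,*
$$\mathcal G\le8G^2\sqrt{\frac{\log K}M}+3G\sqrt{\frac{L\Gamma}{b\tau}}+\frac{2L\Gamma}\tau .$$
2. *On a convex instance, with $\gamma=R/(G\sqrt\tau)$,*
$$\mathcal E\le5RG\Big(\frac{\log K}M\Big)^{1/4}.$$

The first bound is always $O((G^2\sqrt{\log K}+L\Gamma)/\sqrt M)$. Its last two terms vanish as $\tau$ grows, which requires more reference data but no more labels.

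The next algorithm treats arbitrary finite architectures. For an array $w=(w_n(\theta))_{n\in[N],\theta\in\Theta_n}$, define

$$\|w\|_*=\frac1N\sum_{n=1}^N\max_\theta|w_n(\theta)|.$$

A *test* is a functional $\lambda(w)=\frac1N\sum_n\sigma_nw_n(\theta^n)$ with $\sigma_n\in\{\pm1\}$ and $\theta^n\in\Theta_n$. Thus $\|w\|_*=\max_\lambda\lambda(w)$.

---

**Algorithm 2** Distillation by Selection

**Initialization:** Let $Q=M$, $a'=a+1/M$, $T=\lceil\sqrt{a'M/d}\rceil$ and $\eta=\sqrt{8a'/T}$. Draw common independent uniform devices $n_0,\dots,n_{T-1}$. Round all loss values down to multiples of $1/M$. Round all soft-decision entries up to multiples of $1/(KM)$ and renormalize.

1. **Communication:** For each $\theta\in\Theta_n$, device $n$ broadcasts its average training loss $\hat F_n(\theta)$ and the values of $s_n(\theta,\cdot)$ and $\ell_n(\theta,\cdot,\cdot)$ on $\mathcal D_r$.

2. **Candidates:** Let $z_1$ be the uniform labeling or any model of device $n_0$. For $1\le t<T$, choose $\theta_t\in\Theta_{n_t}$ and $\sigma_t\in\{\pm1\}$, and set
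$$z_{t+1,k}(x)\propto z_{t,k}(x)\exp\big(\eta\sigma_t\ell_{n_t}(\theta_t,x,k)\big). \tag{4}$$
Let $\mathcal C$ list the averages $\frac1T\sum_{t=1}^Tz_t$ arising from all these choices. For $z\in\mathcal C$, put $w_n^z(\theta)=\frac1Q\sum_{x\in\mathcal D_r}\sum_kz_k(x)\ell_n(\theta,x,k)$.

3. **Selection:** For each pair $z,z'\in\mathcal C$, take the first test, in a fixed order, that attains $\|w^z-w^{z'}\|_*$. Let $\Lambda$ be the set of these tests. Choose $\hat z\in\mathcal C$ minimizing $\max_{\lambda\in\Lambda}|\lambda(w^z-\hat F)|$.

4. **Distillation:** Device $n$ returns a minimizer of $w_n^{\hat z}(\theta)$.

---

**Theorem 4.** *On a finite instance, Algorithm 2 writes $O(N2^dMK\log(MK))$ bits and satisfies*

$$\mathcal E\le10\Big(\frac{ad}M\Big)^{1/4}+22\sqrt{\frac dM}.$$

The last theorem shows that these rates cannot be improved unless communication grows with the input length.

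**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Fix $N,m,K,d$ and $a\in[0,\log K]$, and let*

$$\varepsilon=\min\Big\{1,\ \sqrt{d/m},\ \max\big\{\sqrt{d/M},\,(ad/M)^{1/4}\big\}\Big\}. \tag{5}$$

*Let $D\ge60+20\log_2(MK)$, and let $\nu$ be uniform on $\mathcal X=[d]\times\{0,1\}^D$. For every $Q$ and every $B$-bit protocol with $B\le D/\varepsilon^2$:*

1. *Some finite instance with parameters $d,a$ has $\mathcal E\ge c\varepsilon$.*
2. *Take $d=1$ and $a=\log K$, so that $\varepsilon=\min\{m^{-1/2},(\log K/M)^{1/4}\}$. Some convex instance with $G=1$, $R=2$ has $\mathcal E\ge c\varepsilon$. Some smooth instance with $G=2$, $L=\Gamma=1$ has $\mathcal G\ge c\varepsilon^2$.*

Rescaling the loss and the weights turns part 2 into $\Omega(RG\varepsilon)$ for all $R,G$, and into $\Omega(G^2\varepsilon^2)$ whenever $L\Gamma\ge G^2/4$. The theorems are proved in Sections 11–13.

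### 3.1 Comparison with Local and Pooled Training

A device alone achieves excess risk $2\sqrt{d/m}$ by empirical risk minimization, and $RG/\sqrt m$ by SGD in the convex case. Together with Theorems 3–5, this determines the minimax excess risk among protocols whose communication is bounded independently of $\mathcal X$. The table omits constants and the trivial cap of 1.

| | One device | Pooled data | Private architectures |
|---|---|---|---|
| Finite, $\mathcal E$ | $\sqrt{d/m}$ | $\sqrt{d/M}$ | $\min\{\sqrt{d/m},\ \sqrt{d/M}+(ad/M)^{1/4}\}$, optimal |
| Convex, $\mathcal E/(RG)$ | $m^{-1/2}$ | $M^{-1/2}$ | $\min\{m^{-1/2},\ (\log K/M)^{1/4}\}$, optimal |
| Smooth, $\mathcal G$ (fixed $G,L,\Gamma$) | $m^{-1/2}$ by SGD [18] | $M^{-1/2}$ by SGD [18] | $\sqrt{\log K/M}$, optimal if $N\ge m\log K$ |

For finite architectures, distillation attains the pooled rate when $a=O(d/M)$. For larger $a$, it improves the order of the local rate only once $N\gg am/d$. For smooth models and fixed $K$, Algorithm 1 matches the guarantee of SGD run on all $M$ examples.

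Averaging over devices in (1) is necessary. A designated device can be forced to have excess risk $\Omega(m^{-1/2})$ however large the network is (see the end of Section 13).

## 4 Convergence Analysis

Each upper bound rests on one lemma, proved in the Appendix.

For Algorithm 1, let $\mathcal F_t$ be generated by the batches, coins and private examples used before iteration $t$. Let $A_t^n$ indicate that device $n$ has an unused example at the start of that iteration. This indicator is $\mathcal F_t$-measurable and non-increasing in $t$. The bias of the distillation gradient is

$$e_t^n=\nabla F_n(\theta_t^n)-\mathbb E[g_t^n\mid\mathcal F_t].$$

For random variables $X_t^n$, write

$$\mathrm{Av}[X]=\frac\pi M\sum_{n=1}^N\sum_{t=1}^T\mathbb E[A_t^nX_t^n].$$

The quantity $M\cdot\mathrm{Av}[1]$ is the expected number of examples used, so $\mathrm{Av}[1]\le1$.

**Lemma 6.** *If all loss gradients have norm at most $G$, then Algorithm 1 with parameters (2) satisfies $\mathrm{Av}[\|e\|^2]\le6G^2\sqrt{\log K/M}$.*

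The Lyapunov function is the divergence between the true labels and the network's soft labels. It does not refer to any architecture, so all devices decrease the same quantity.

For Algorithm 2, a few randomly chosen devices suffice to build a labeling that is accurate for the network on average. In Lemma 7 and Sections 8 and 12, $F=(F_n(\theta))_{n,\theta}$ denotes the risks of the rounded losses.

**Lemma 7.** *On a finite instance, $|\mathcal C|\le4^{dT}$ and*

$$\mathbb E\min_{z\in\mathcal C}\|w^z-F\|_*\le\sqrt{a'/(2T)}+\sqrt{d/M}.$$

## 5 Lower Bound Analysis

In the hard instance, the label depends weakly on many features. Each architecture contains one of them, frozen and multiplied by unknown signs. The feature is a random table, so it is too long to transmit. The first lemma says that a party who holds the table but not the examples gains about one example's worth of information per $D$ transmitted bits.

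**Lemma 8.** *Let $P_0$ be a distribution on a finite set of inputs $\omega$. Each $\omega$ determines pairs $(x_l,\alpha_l)$ for $l=1,\dots,M'$, where $M'\le M$. Under $P_0$, the $x_l$ are i.i.d. uniform on $\{0,1\}^D$. Each $\alpha_l$ takes at most $2q$ values, with $|\alpha_l|\le\beta\le1/2$. Let $\mathsf U$ be uniform on tables $\varphi:\{0,1\}^D\to\{\pm1\}$, and suppose that*

$$P_v(\omega,\varphi)=P_0(\omega)\mathsf U(\varphi)\prod_{l=1}^{M'}\big(1+v\alpha_l\varphi(x_l)\big),\qquad v\in\{\pm1\}, \tag{6}$$

*are probability distributions. Draw $v$ uniformly and $(\omega,\varphi)\sim P_v$. Alice receives $\omega$, Bob receives $\varphi$, and they run a deterministic $B$-bit protocol. If $2^{D/2}\ge50(B+5)qM^3$, then any guess of $v$ by Bob is wrong with probability at least $\frac1{30}e^{-4\beta^2(B+3)/D}$.*

**The construction.** Fix positive integers $d,r,q$ with $2^r\le K$, and $\varepsilon\ge M^{-1/2}$ with $q\varepsilon^2\le1$. Put $\kappa=\varepsilon\sqrt q/3\le1/3$. The input space consists of $d$ *cells* $\{u\}\times\{0,1\}^D$.

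Draw independent uniform tables $\psi_{ij}:\mathcal X\to\{\pm1\}$ and signs $v_{iju}$, for $i\in[r]$, $j\in[q]$ and $u\in[d]$. Identify $2^r$ of the classes with $\{\pm1\}^r$. Given $x$, the label lies in this set and has independent bits with

$$\mathbb E[y_i\mid x]=\kappa\sin\Big(\frac1{\sqrt q}\sum_{j=1}^q\psi_{ij}(x)\Big). \tag{7}$$

Each device is assigned a fixed *type* $(i,j)$. Its architecture depends on the random tables and signs only through the feature $\varphi_{ij}$, which equals $v_{iju}\psi_{ij}$ on cell $u$. For the realized tables, let $\rho_{iju}=\mathbb E[\psi_{ij}(x)y_i\mid x\text{ in cell }u]$.

**Lemma 9.** *Let $D\ge60+20\log_2(MK)$ and $B\le D/\varepsilon^2$. Suppose that the devices of type $(i,j)$ hold at most $5d/\varepsilon^2$ examples in total. After any $B$-bit protocol, for every cell $u$ and every guess $\hat v\in\{\pm1\}$ made by one of these devices,*

$$\Pr\big(\hat v\ne v_{iju}\ \text{ and }\ \rho_{iju}\ge\varepsilon/12\big)\ge c_0:=e^{-12}/60 .$$

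An approximation error of $a$ leaves room for about $a/\varepsilon^2$ types, and each type needs about $d/\varepsilon^2$ examples. The product $ad/\varepsilon^4$ is the source of the fourth root in (5).

## 6 Conclusions

With i.i.d. data and in-distribution reference inputs, devices with unrelated private models can learn from each other even if each holds one example. We determined the minimax average excess risk for finite and for convex models, when communication does not grow with the input length. For smooth non-convex models, Residual Distillation reaches approximate stationarity for the generalization objective of [1], at the optimal rate when $N\ge m\log K$.

Algorithm 2 is not practical, and we do not determine the least communication needed for these rates. Non-identical local distributions and mismatched reference data also remain open.

## Broader Impact

The results indicate when owners of proprietary models can benefit from joint training. The benefit holds on average, and a device with an unusual model may gain nothing. Our algorithms send no raw examples, but their messages depend on private data and we prove no privacy guarantee.

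## References

[1] I. Bistritz, A. J. Mann, N. Bambos. Distributed distillation for on-device learning. NeurIPS, 2020.

[2] G. Hinton, O. Vinyals, J. Dean. Distilling the knowledge in a neural network. arXiv:1503.02531.

[3] R. Anil et al. Large scale distributed neural network training through online distillation. ICLR, 2018.

[4] A. Afonin, S. P. Karimireddy. Towards model agnostic federated learning using knowledge distillation. ICLR, 2022.

[5] S. Park, K. Hong, G. Hwang. A kernel perspective on distillation-based collaborative learning. NeurIPS, 2024.

[6] L. Q. Fang et al. Convergence theory of knowledge distillation in asynchronous P2P gossip learning network. arXiv:2609.01952.

[7] P. Dubey, X. Huo. Matching rates and optimal allocation for federated probe-logit distillation under heterogeneous bandwidth budgets. arXiv:2605.29642.

[8] C. Cheng, G. Cheng, J. Duchi. Collaboratively learning linear models with structured missing data. arXiv:2307.11947.

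[9] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.

[10] J. Ullman. Private multiplicative weights beyond linear queries. PODS, 2015.

[11] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, C. Zhang. On convex optimization with semi-sensitive features. COLT, 2024.

[12] L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC, 2009.

[13] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. ICML, 2018.

[14] P. Gopalan, A. Kalai, O. Reingold, V. Sharan, U. Wieder. Omnipredictors. ITCS, 2022.

[15] L. Hu, C. Peale, O. Reingold. Metric entropy duality and the sample complexity of outcome indistinguishability. ALT, 2022.

[16] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. Annals of Statistics, 1985.

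[17] M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. FOCS, 2017.

[18] S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM Journal on Optimization, 2013.

[19] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[20] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

---

# Supplementary Material

## 7 Proof of Lemma 6

*Proof.* For the analysis, apply (3) and the definition of $z_t$ at every $x\in\mathcal X$. Let $\tilde z_t=\mathrm{softmax}(\sum_nh_t^n)$ be the unrounded labeling. Both $z_t$ and $\tilde z_t$ are $\mathcal F_t$-measurable. By Lemma 11,

$$\|z_t(x)-\tilde z_t(x)\|_1\le\eta G^2/4 .$$

Define $\Phi_t=\mathbb E_{x\sim\nu}\mathrm{KL}(p(x)\|\tilde z_t(x))$. Then $\Phi_t\ge0$ and $\Phi_1\le\log K$. The parameter choices give

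$$2\eta G^2\le1,\qquad \pi N\le b,\qquad \eta\pi NG^2\le\tfrac12. \tag{8}$$

Fix $t$ and condition on $\mathcal F_t$. Write $J^n(x,k)=\nabla\ell_n(\theta_t^n,x,k)$ and

$$N_t=\sum_nA_t^n,\qquad V_t=\pi\sum_nA_t^n\|e_t^n\|^2,\qquad W_t=\pi N_t\eta^2G^4 .$$

Let $\eta U_k(x)$ be the sum over devices of the increments in (3). The batch and the next unused examples are independent of $\mathcal F_t$. Hence

$$e_t^n=\mathbb E_x\sum_k\big(p_k(x)-z_{t,k}(x)\big)J^n(x,k),\qquad \bar U_k(x):=\mathbb E[U_k(x)\mid\mathcal F_t]=\pi\sum_nA_t^n\langle e_t^n,J^n(x,k)\rangle. \tag{9}$$

Fix $x$ and $k$. Given also $\mathcal S_t$, the devices' increments are independent and have magnitude at most $2\eta G^2\le1$. Using $e^w\le1+w+w^2$ for $|w|\le1$, and then $1+w\le e^w$, we get

$$\mathbb E\big[e^{\eta U_k(x)}\mid\mathcal F_t,\mathcal S_t\big]\le\exp\Big(\eta\pi\sum_nA_t^n\big\langle\nabla F_n(\theta_t^n)-g_t^n,J^n(x,k)\big\rangle+4W_t\Big).$$

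The part of the exponent that involves the $g_t^n$ is an average of $b$ i.i.d. terms, each of magnitude at most $\eta\pi N_tG^2$. Hoeffding's lemma and $\pi N_t\le b$ give

$$\mathbb E\big[e^{\eta U_k(x)}\mid\mathcal F_t\big]\le\exp\big(\eta\bar U_k(x)+\tfrac92W_t\big). \tag{10}$$

By Cauchy–Schwarz, $\bar U_k(x)^2\le\pi NG^2V_t$. Suppressing the argument $x$,

$$\begin{aligned}
\mathbb E[\Phi_{t+1}\mid\mathcal F_t]-\Phi_t
&\underset{(a)}{\le}\mathbb E_x\Big[-\eta\sum_kp_k\bar U_k+\log\sum_k\tilde z_{t,k}e^{\eta\bar U_k}\Big]+\tfrac92W_t\\
&\underset{(b)}{\le}\eta\,\mathbb E_x\sum_k(\tilde z_{t,k}-p_k)\bar U_k+\tfrac12\eta^2\pi NG^2V_t+\tfrac92W_t\\
&\underset{(c)}{\le}-\eta V_t+\tfrac12W_t+\tfrac14\eta V_t+\tfrac92W_t .
\end{aligned}$$

Step (a) uses Lemma 11, Jensen's inequality and (10). Step (b) is Hoeffding's lemma for $k\sim\tilde z_t(x)$. For (c), (9) gives $\mathbb E_x\sum_k(z_{t,k}-p_k)\bar U_k=-V_t$. Replacing $z_t$ by $\tilde z_t$ costs at most $\eta\cdot(\eta G^2/4)\cdot2\pi N_tG^2=W_t/2$, and the quadratic term is bounded by (8).

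Summing over $t$ and using $\sum_t\mathbb E[\pi N_t]\le M$,

$$\tfrac34\eta\sum_t\mathbb EV_t\le\log K+5\eta^2G^4M=\tfrac94\log K .$$

Therefore $\mathrm{Av}[\|e\|^2]=\frac1M\sum_t\mathbb EV_t\le3\log K/(\eta M)=6G^2\sqrt{\log K/M}$. $\square$

## 8 Proof of Lemma 7

*Proof.* The number of choices is at most $(2^d+1)(2^{d+1})^{T-1}\le4^{dT}$.

For a labeling $z$, put $F_n^z(\theta)=\mathbb E_x\sum_kz_k(x)\ell_n(\theta,x,k)$ and $\Phi(z)=\mathbb E_x\mathrm{KL}(p(x)\|z(x))$. Rounding leaves each soft-decision entry at least $1/(1+1/M)$ times its original value, so it increases $\Phi$ by at most $1/M$. The uniform labeling has $\Phi\le\log K$. Hence the best allowed $z_1$ satisfies $\mathbb E\Phi(z_1)\le a'$.

Draw one more independent uniform device $n_T$. For $t=1,\dots,T$, choose $(\theta_t,\sigma_t)$ to maximize $\sigma\big(F_{n_t}(\theta)-F_{n_t}^{z_t}(\theta)\big)$. Call the maximum $\delta_t$, and define $z_{t+1}$ by (4). Lemma 11 and Hoeffding's lemma give

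$$\Phi(z_{t+1})\le\Phi(z_t)-\eta\delta_t+\eta^2/8 .$$

Since $n_t$ is uniform and independent of $z_t$, we have $\mathbb E\delta_t=\mathbb E\|F^{z_t}-F\|_*$. By convexity, the candidate $\bar z=\frac1T\sum_{t=1}^Tz_t$ satisfies

$$\mathbb E\|F^{\bar z}-F\|_*\le\frac1T\sum_t\mathbb E\delta_t\le\frac{a'}{\eta T}+\frac\eta8=\sqrt{\frac{a'}{2T}}.$$

The labeling $\bar z$ is independent of $\mathcal D_r$. Applying the maximal inequality of Lemma 10 to each device gives

$$\mathbb E\|w^{\bar z}-F^{\bar z}\|_*\le\sqrt{\log(2^{d+1})/(2M)}\le\sqrt{d/M}.$$

The triangle inequality completes the proof. $\square$

## 9 Proof of Lemma 8

*Proof.* The transcripts partition the inputs into at most $2^B$ rectangles $\mathcal A\times\mathcal B$. We refine this partition and show that $P_+$ and $P_-$ overlap on the refinement.

*Partition.* For each rectangle, let $\mathcal A'$ initially consist of those $\omega\in\mathcal A$ whose points $x_l$ are distinct. While $P_0(\mathcal A')\ge2^{-B-3}$, choose an inclusion-maximal $I\subseteq[M']$ for which some value of $(x_l,\alpha_l)_{l\in I}$ has probability at least $2^{-D|I|/2}$ under $P_0(\cdot\mid\mathcal A')$. The empty set qualifies, so $I$ exists. Remove from $\mathcal A'$ the set $\mathcal H$ of inputs with that value, and call $\mathcal H$ a *piece*. The process terminates because pieces are nonempty.

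The points indexed by $I$ are fixed on $\mathcal H$, so

$$2^{-B-3}2^{-D|I|/2}\le P_0(\mathcal H)\le2^{-D|I|},\qquad\text{and hence}\qquad |I|\le2(B+3)/D. \tag{11}$$

Let $S$ be nonempty and disjoint from $I$. By maximality, each value of $(x_l,\alpha_l)_{l\in S}$ has probability less than $2^{-D|S|/2}$ given $\mathcal H$. Summing over the values of the $\alpha_l$, every tuple $x_S$ satisfies

$$P_0(x_S\mid\mathcal H)\le(2q\,2^{-D/2})^{|S|}. \tag{12}$$

*The points outside $I$.* For a piece $\mathcal H$, define

$$f(\varphi)=\mathbb E_{P_0}\Big[\prod_{l\notin I}\big(1+\alpha_l\varphi(x_l)\big)\,\Big|\,\mathcal H\Big]=1+\sum_{S\neq\emptyset}f_S(\varphi),$$

where $S$ ranges over subsets of $[M']\setminus I$ and $f_S(\varphi)=\mathbb E_{P_0}[\prod_{l\in S}\alpha_l\varphi(x_l)\mid\mathcal H]$.

The points are distinct on $\mathcal H$, so $f_S$ is a homogeneous multilinear polynomial of degree $s=|S|$ in the entries of $\varphi$. Each monomial arises from at most $s!$ tuples $x_S$. Parseval's identity, Cauchy–Schwarz and (12) give

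$$\|f_S\|_2^2\le s!\sum_{x_S}P_0(x_S\mid\mathcal H)^2\le(2qM2^{-D/2})^s,$$

where norms are taken under $\mathsf U$. Put $\mu=B+5$. By Bonami's inequality and the assumption on $D$,

$$\|f_S\|_\mu\le(2\mu qM2^{-D/2})^{s/2}\le(5M)^{-s}.$$

Thus $\|f-1\|_\mu\le(1+\frac1{5M})^M-1<\frac14$. Call $\varphi$ *good for $\mathcal H$* if both $f(\varphi)$ and $f(-\varphi)$ are at least $1/2$. By Markov's inequality, the other tables have $\mathsf U$-measure at most $2\cdot2^{-\mu}=2^{-B-4}$.

*Overlap.* Consider all sets $Z=\mathcal H\times\{\varphi\}$, where $\mathcal H$ is a piece of a rectangle $\mathcal A\times\mathcal B$ and $\varphi\in\mathcal B$ is good for $\mathcal H$. These sets are disjoint, and Bob's guess is constant on each. Under $P_0\otimes\mathsf U$, they miss mass at most:

- $M^22^{-D}\le1/16$ from repeated points;
- $2^B2^{-B-3}=1/8$ from the final remainders $\mathcal A'$;
- $2^B2^{-B-4}=1/16$ from tables that are not good.

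They therefore cover mass at least $3/4$. By (6), (11) and the inequality $1-\alpha^2\ge e^{-2\alpha^2}$ for $|\alpha|\le1/2$,

$$\sqrt{P_+(Z)P_-(Z)}=(P_0\otimes\mathsf U)(Z)\sqrt{f(\varphi)f(-\varphi)\prod_{l\in I}(1-\alpha_l^2)}\ \ge\ \tfrac12e^{-2\beta^2(B+3)/D}(P_0\otimes\mathsf U)(Z).$$

Bob's error probability is at least

$$\frac12\sum_Z\min_vP_v(Z)\underset{(a)}{\ge}\frac14\Big(\sum_Z\sqrt{P_+(Z)P_-(Z)}\Big)^2\ge\frac9{256}e^{-4\beta^2(B+3)/D},$$

where (a) uses Cauchy–Schwarz and $\sum_Z\max_vP_v(Z)\le2$. Finally, $9/256>1/30$. $\square$

## 10 Proof of Lemma 9

*Proof.* Write $v=v_{iju}$. Condition on the protocol's randomness, $\mathcal D_r$, all other signs, the tables outside cell $u$, the cell of each private example, and the private examples outside cell $u$. The sign $v$ and the tables on cell $u$ remain independent and uniform. Let $n_u$ be the number of examples in cell $u$ held by devices of type $(i,j)$.

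Give Bob the restriction $\varphi$ of $\varphi_{ij}$ to cell $u$. Give Alice all other tables on this cell and all private examples $(x_l,y_l)$ in it. Alice first sends Bob the $n_u$ examples of his type, using $n_u(D+r)\le2Dn_u$ bits. Bob can then simulate the devices of type $(i,j)$, and Alice can simulate the rest. This is a deterministic protocol with at most $B'=B+2Dn_u$ bits.

We now verify (6). Let $t=1/\sqrt q$ and $w_l=t\sum_{j'\ne j}\psi_{ij'}(x_l)$. Since $\psi_{ij}=v\varphi$ on the cell, (7) gives the $i$-th bit of label $l$ the probability

$$\tfrac12\big(1+y_{l,i}\kappa\sin(w_l+tv\varphi(x_l))\big)=\tfrac12\big(1+y_{l,i}\kappa\sin w_l\cos t\big)\big(1+v\alpha_l\varphi(x_l)\big),$$

where

$$\alpha_l=\frac{y_{l,i}\kappa\cos w_l\sin t}{1+y_{l,i}\kappa\sin w_l\cos t}.$$

Let $P_0$ be the law of Alice's input when these bits are instead drawn with probabilities $\frac12(1+y_{l,i}\kappa\sin w_l\cos t)$. Then (6) holds. Each $\alpha_l$ takes at most $2q$ values, and $|\alpha_l|\le\kappa t/(1-\kappa)\le\varepsilon/2$.

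Since $q\le\varepsilon^{-2}\le M$, we have $B'+5\le4DM$. The assumption on $D$ gives $2^{D/4}\ge D$ and $2^{D/4}\ge2^{15}M^5$. Hence

$$50(B'+5)qM^3\le200DM^5\le2^{D/2}.$$

Apply Lemma 8 with $\beta=\varepsilon/2$ and remove the conditioning. Jensen's inequality and $\mathbb En_u\le5/\varepsilon^2$ give

$$\Pr(\hat v\ne v)\ge\tfrac1{30}\mathbb E\exp\Big(-\varepsilon^2\Big(\frac{B+3}D+2n_u\Big)\Big)\ge\tfrac1{30}e^{-12}=2c_0 .$$

It remains to control $\rho_{iju}$. Over the random tables, it is an average of $2^D$ independent terms of magnitude at most $\kappa$, with mean

$$\bar\rho=\kappa\sin t\,(\cos t)^{q-1}\ge\kappa t\sin(1)\Big(1-\frac1{2q}\Big)^{q-1}\ge0.14\,\varepsilon. \tag{13}$$

Since $0.14-1/12>1/18$, Chebyshev's inequality gives $\Pr(\rho_{iju}<\varepsilon/12)\le36q2^{-D}\le c_0$. Subtracting this from $2c_0$ proves the lemma. $\square$

## 11 Proof of Theorem 3

*Proof.* A device has an unused example at the end only if a $\mathrm{Binomial}(T,\pi)$ variable is less than $m$. Since $T\pi\ge2m+4\log M$, Lemma 10 bounds this probability by $M^{-1/2}$. Given $\mathcal F_t$, device $n$ uses an example at iteration $t$ and outputs that iterate with probability $\pi A_t^n/m$. Therefore, for any functions $f_n$ with values in $[0,C]$,

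$$\frac1N\sum_n\mathbb Ef_n(\hat\theta^n)\le\mathrm{Av}\big[f_n(\theta_t^n)\big]+CM^{-1/2}. \tag{14}$$

*Smooth instances.* Given $\mathcal F_t$, the vector $g_t^n$ has mean $\nabla F_n(\theta_t^n)-e_t^n$ and total variance at most $G^2/b$. Smoothness and $\gamma\le1/L$ give

$$\mathbb E[F_n(\theta_{t+1}^n)\mid\mathcal F_t]\le F_n(\theta_t^n)-\frac\gamma2\|\nabla F_n(\theta_t^n)\|^2+\frac\gamma2\|e_t^n\|^2+\frac{L\gamma^2G^2}{2b}.$$

Multiply by $2\pi A_t^n/(\gamma M)$, take expectations and sum. Because $A_t^n$ is a non-increasing indicator, $\sum_tA_t^n(F_n(\theta_t^n)-F_n(\theta_{t+1}^n))$ telescopes to at most $\Gamma$. Using $\pi N/M=1/\tau$,

$$\mathrm{Av}\big[\|\nabla F_n(\theta_t^n)\|^2\big]\le\frac{2\Gamma}{\gamma\tau}+\frac{L\gamma G^2}b+\mathrm{Av}[\|e\|^2]\underset{(a)}{\le}\frac{2L\Gamma}\tau+2G\sqrt{\frac{2L\Gamma}{b\tau}}+6G^2\sqrt{\frac{\log K}M},$$

where (a) uses the choice of $\gamma$ and Lemma 6. Part 1 follows from (14) with $C=G^2$ and $(\log K)^{-1/2}\le1.21$.

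*Convex instances.* Let $\theta_*^n$ minimize $F_n$. Non-expansiveness of the projection and convexity give

$$F_n(\theta_t^n)-F_n(\theta_*^n)\le\frac{\|\theta_t^n-\theta_*^n\|^2-\mathbb E[\|\theta_{t+1}^n-\theta_*^n\|^2\mid\mathcal F_t]}{2\gamma}+\frac{\gamma G^2}2+R\|e_t^n\|.$$

The same telescoping, Cauchy–Schwarz and Lemma 6 yield

$$\mathrm{Av}\big[F_n(\theta_t^n)-F_n(\theta_*^n)\big]\le\frac{RG}{\sqrt\tau}+\sqrt6\,RG\Big(\frac{\log K}M\Big)^{1/4}.$$

Both $\tau^{-1/2}$ and $M^{-1/2}$ are at most $(M\log K)^{-1/4}\le1.21(\log K/M)^{1/4}$. Part 2 follows from (14) with $C=RG$. $\square$

## 12 Proof of Theorem 4

*Proof.* Each device sends at most $2^d(2QK+1)$ integers of $O(\log(MK))$ bits, since receivers can perform the renormalization themselves.

Let $z^*\in\mathcal C$ minimize $\|w^z-F\|_*$, with minimum $\delta$, and let $\zeta=\max_{\lambda\in\Lambda}|\lambda(\hat F-F)|$. The selection score of $z^*$ is at most $\delta+\zeta$, so the same holds for $\hat z$. The test chosen for the pair $(\hat z,z^*)$ then shows that $\|w^{\hat z}-w^{z^*}\|_*\le2(\delta+\zeta)$. Hence

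$$\|w^{\hat z}-F\|_*\le3\delta+2\zeta .$$

The set $\Lambda$ is independent of the private data and has at most $16^{dT}$ elements. For a fixed test, $\lambda(\hat F-F)$ is an average of $M$ independent centered terms, one per private example, each in an interval of length 1. Lemma 10 gives

$$\mathbb E\zeta\le\sqrt{\frac{5dT\log2}{2M}}\le1.32\sqrt{\frac{dT}M}.$$

The excess risk of device $n$ for the rounded loss is at most $2\max_\theta|w_n^{\hat z}(\theta)-F_n(\theta)|$. Undoing the rounding adds at most $1/M$. By Lemma 7,

$$\mathcal E\le6\sqrt{\frac{a'}{2T}}+6\sqrt{\frac dM}+5.28\sqrt{\frac{dT}M}+\frac1M\underset{(a)}{\le}9.53\Big(\frac{a'd}M\Big)^{1/4}+12.28\sqrt{\frac dM},$$

where (a) uses $\sqrt{a'M/d}\le T\le\sqrt{a'M/d}+1$. The theorem follows from $(a'd/M)^{1/4}\le(ad/M)^{1/4}+\sqrt{d/M}$. $\square$

## 13 Proof of Theorem 5

*Proof.* The value (5) lies in $[M^{-1/2},1]$. Use the construction of Section 5 with

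$$r=\max\{1,\lfloor a\rfloor\},\qquad q=\max\big\{1,\lfloor\min\{a,1\}/\varepsilon^2\rfloor\big\}.$$

Then $2^r\le K$ and $q\varepsilon^2\le1$. Considering $a<1$ and $a\ge1$ separately gives

$$rq\ge\max\{1,a/(4\varepsilon^2)\},\qquad\text{and}\qquad rq\varepsilon^2\le a\ \text{ whenever }rq>1. \tag{15}$$

By (5), $m\le d/\varepsilon^2$ and $M\varepsilon^2/d\le\max\{1,a/\varepsilon^2\}\le4rq$. Assign the $rq$ types to the devices cyclically. Each type then holds at most $m+M/(rq)\le5d/\varepsilon^2$ examples, so Lemma 9 applies to every device.

It suffices to bound each device's error in expectation over the random instance, since some realization is at least as bad as the average. Fix a device of type $(i,j)$ and drop these indices from $\varphi$, $v$ and $\rho$.

*Finite instances.* Let $\Theta=\{\pm1\}^d$. For $x$ in cell $u$ and $y\in\{\pm1\}^r$, set

$$s(\theta,x)_y=2^{-r}\big(1+\bar\rho\,\theta_u\varphi(x)y_i\big),$$

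with $\bar\rho\in(0,\kappa]$ from (13). Other classes receive probability zero.

If $r=q=1$, then $\theta=v$ gives $s(\theta,x)=p(x)$, so the approximation error is zero. Otherwise, note that both distributions are products over bits. For signs with means $\mu$ and $\mu'$, the KL divergence is at most the $\chi^2$ divergence $(\mu-\mu')^2/(1-\mu'^2)$. Hence, for every realization and all $x,\theta$,

$$\mathrm{KL}\big(p(x)\|s(\theta,x)\big)\le(r-1)\kappa^2+\tfrac92\kappa^2\le rq\varepsilon^2\le a,$$

where the last step is (15).

Take $\mathcal L(s,y)=\mathbf 1\{s_y<\max_ks_k\}$, which is the usual 0–1 loss when $r=1$. Then

$$F(\theta)=\frac12-\frac1{2d}\sum_{u=1}^d\theta_uv_u\rho_u .$$

Each cell with $\hat\theta_u\ne v_u$ and $\rho_u\ge\varepsilon/12$ contributes at least $\varepsilon/(12d)$ to the excess risk, and the other cells contribute non-negatively. By Lemma 9, the expected excess risk is at least $c_0\varepsilon/12$.

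*Convex instances.* Let $d=1$ and $\Theta=[-1,1]$. Set $s(\theta,x)_y=(1+\theta\varphi(x)y_i)/K$ for $y\in\{\pm1\}^r$, and give every other class probability $1/K$. With $\mathcal L(s,y)=K(1-s_y)$, we have $G=1$, $R=2$ and $F(\theta)=K-1-\theta v\rho$.

Apply Lemma 9 to the guess $\hat v=\mathrm{sign}(\hat\theta)$, with $\mathrm{sign}(0)=1$. With probability at least $c_0$, both $\hat\theta v\le0$ and $\rho\ge\varepsilon/12$. On this event the excess risk is at least $\varepsilon/12$.

*Smooth instances.* In the preceding model, replace $\theta$ by $\tanh\theta$, with $\theta\in\mathbb R$ and initial value 0. Use the cross-entropy loss. Then $|\partial_\theta\ell|\le2$ for every class, and

$$F(\theta)=\log(K\cosh\theta)-\theta v\rho,\qquad F'(\theta)=\tanh\theta-v\rho .$$

We have $|F''|\le1$. Also $F(0)-\inf F\le\log2$, because $\log\cosh\theta\ge|\theta|-\log2$ and $|\rho|\le1$. By Lemma 9 again, with probability at least $c_0$ both $\hat\theta v\le0$ and $\rho\ge\varepsilon/12$, in which case $|F'(\hat\theta)|\ge\varepsilon/12$.

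All three claims hold with $c=c_0/144$. $\square$

For the claim at the end of Section 3.1, let $m\ge2$ and take $d=r=1$, $q=m$ and $\varepsilon=m^{-1/2}$. Give the designated device a type of its own. Under the conditions on $D$ and $B$ in Lemma 9, the finite instance above gives it expected excess risk at least $c_0/(12\sqrt m)$, for every $N$.

## 14 Auxiliary Lemmas

The first lemma collects the published inequalities used above. Parts 1–3 are standard [19, Chapter 2], and part 4 is [20, Theorem 9.21].

**Lemma 10.**

1. *(Hoeffding's lemma.) If $X$ lies in an interval of length $w$, then $\log\mathbb Ee^X\le\mathbb EX+w^2/8$.*
2. *(Maximal inequality.) Suppose each of $X_1,\dots,X_J$ is an average of $n$ independent centered variables, each lying in an interval of length 1. Then $\mathbb E\max_j|X_j|\le\sqrt{\log(2J)/(2n)}$.*
3. *(Chernoff bound.) A binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.*
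4. *(Bonami's inequality.) A multilinear polynomial $f$ of degree at most $s$ in independent uniform signs satisfies $\|f\|_\mu\le(\mu-1)^{s/2}\|f\|_2$ for all $\mu\ge2$.*

The second lemma records two properties of exponential reweighting.

**Lemma 11.** *For $h,w\in\mathbb R^K$, we have $\|\mathrm{softmax}(h+w)-\mathrm{softmax}(h)\|_1\le\|w\|_\infty$. Moreover, if $p,z\in\Delta^K$, $\mathrm{KL}(p\|z)<\infty$ and $z'_k\propto z_ke^{w_k}$, then*

$$\mathrm{KL}(p\|z')-\mathrm{KL}(p\|z)=-\sum_kp_kw_k+\log\sum_kz_ke^{w_k}.$$

*Proof.* Let $z(t)=\mathrm{softmax}(h+tw)$. Its derivative has $\ell_1$ norm $\sum_kz_k(t)\,|w_k-\langle z(t),w\rangle|$. This is at most the standard deviation of $w$ under $z(t)$, which is at most $\|w\|_\infty$. Integrating over $t\in[0,1]$ gives the first claim. The second follows by substituting $z'$ into the definition of the divergence. $\square$
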